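\documentclass[11pt]{article}
\usepackage[a4paper,scale=0.8]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newcommand{\K}{{\mathrm{K}}}
\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\CutP}{\mathrm{CUT}^\square}
\newcommand{\Q}{\mathcal{Q}}
\newcommand*{\abs}[1]{\lvert#1\rvert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Lifting facets of the cut polytope explicitly \\
  to complete bipartite graphs of nearly minimum size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Facets of the cut polytope of a complete bipartite graph are tight
  two-party Bell inequalities, with one measurement setting per node.
  The triangular elimination of Avis, Imai, Ito and Sasaki is an
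  explicit way to obtain them from facets of the cut polytope of the
  complete graph $\K_n$, but it uses $\Theta(n^2)$ nodes.
  We determine, up to a logarithmic additive term, how far this number
  can be reduced.
  We give a closed formula which converts every facet for $\K_n$,
  $n\ge3$, into a facet for $\K_{r,r}$ with
  $r=n+3\lceil\log_2n\rceil+1$.
  For hypermetric facets, $r=n$ suffices.
  As with triangular elimination, the original inequality is recovered
  from the new one by identifying some variables up to sign and
  minimizing over the others.
  We prove that for $n\ge5$, any operation with this recovery property
  needs at least $n-1$ nodes on each side, already for one hypermetric
  facet.
\end{abstract}

\section{Introduction}

\paragraph*{Cut polytopes and Bell inequalities.}
The cut polytope $\CutP(G)$ is the convex hull of the incidence vectors
of the cuts of a graph $G$~\cite{BM86}.
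Most of its known facets were found for $G=\K_n$; the book of Deza and
Laurent~\cite{DL97} describes many families.
Quantum information theory asks instead for facets of
$\CutP(\K_{r,t})$ and $\CutP(\K_{1,r,t})$.
These are the tight Bell inequalities, without and with marginal terms,
for two parties who choose among $r$ and $t$ two-valued
measurements~\cite{AIIS05,AII06}.
It is therefore useful to have operations which carry facets from
complete graphs to complete bipartite graphs, and to keep $r$ and $t$
small.

\paragraph*{The cost of lifting.}
Triangular elimination is such an operation.
It was introduced by Avis, Imai, Ito and Sasaki~\cite{AIIS05} and
developed for general graphs by Avis, Imai and Ito~\cite{AII08}, whose
paper is our starting point.
Divide the nodes of $\K_n$ into two sets of sizes $n_1$ and $n_2$, and
cancel each term inside a set by adding a triangle inequality through a
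new node.
For $n\ge5$, this maps every facet other than a triangle facet to a
facet of $\CutP(\K_{r,t})$ with
\[
  r=n_1+\binom{n_2}{2},\qquad t=n_2+\binom{n_1}{2}
\]
(Section~4.2 of~\cite{AII08}).
Thus $r+t>n^2/4$, and every node is used if the original inequality has
no zero coefficient.

For general polyhedral reasons, every facet of $\CutP(\K_n)$ has
\emph{some} lifting to a facet of $\CutP(\K_{n-1,n-1})$
(Proposition~\ref{prop:existence}).
This fact does not supply the coefficients.
The standard way to find them, sequential lifting~\cite{NW88}, requires
solving optimization problems of MAX-CUT type.
The value of triangular elimination is that the new facet can simply be
written down.
Explicit liftings of linear size are known for special families: Avis
and Ito~\cite{AI07} proved the tightness of the $I_{mm22}$ inequalities
of Collins and Gisin~\cite{CG04} by splitting the nodes of a particular
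hypermetric inequality.
We know of no earlier explicit lifting which applies to all facets and
uses $o(n^2)$ nodes.

\paragraph*{Our results.}
We introduce \emph{star elimination}, in which one new node cancels a
whole star of edges.
It maps a facet of $\CutP(\K_n)$, $n\ge3$, to a facet of
$\CutP(\K_{n,n})$, provided that the coefficients away from one node
satisfy a sign condition (Theorem~\ref{theorem:star}).
All hypermetric facets satisfy the condition after switching.

We then enforce the sign condition with logarithmically many extra
nodes.
This gives our main result (Theorem~\ref{theorem:main}): for $n\ge3$, a
closed formula maps \emph{every} facet of $\CutP(\K_n)$ to a facet of
\[
  \CutP(\K_{r,r}),\qquad r=n+3\lceil\log_2n\rceil+1.
\]
The formula takes $O(n^2)$ arithmetic operations and comparisons, and
needs no knowledge of the cuts lying on the facet.
For $n=100$ it uses $122$ settings per party, where triangular
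elimination with $n_1=n_2$ uses $1275$.
The new inequality remains facet inducing for every graph containing
$\K_{r,r}$ as an induced subgraph, in particular for $\K_{1,r,r}$.
After a simple choice of switching, inequivalent facets give
inequivalent Bell inequalities (Theorem~\ref{theorem:equivalence}).

Finally, we show that little more can be gained.
Say that an inequality \emph{represents} another if the latter is
obtained from it by identifying variables up to sign and minimizing over
auxiliary variables.
Zero-lifting, node splitting, triangular elimination and our operation
all produce inequalities which represent their input.
For each $n\ge5$ we exhibit a hypermetric facet of $\CutP(\K_n)$ which
no inequality on $\K_{r,t}$ represents unless $\min\{r,t\}\ge n-1$
(Theorem~\ref{theorem:lower}).
Among operations of this kind, our worst-case number of settings per
party is thus optimal to within $3\lceil\log_2n\rceil+2$, and to within
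one for hypermetric facets.

\paragraph*{Related techniques.}
Cancelling terms by triangle inequalities is the idea
of~\cite{AIIS05,AII08}, and the triangular pattern of our coefficient
matrices already occurs in the $I_{mm22}$ inequalities.
Proving tightness one setting at a time, from strategies in which that
setting is free, is a familiar method; see Section~6.3 of~\cite{ZG26}
for a recent version.
Squared penalties with binary auxiliary variables are a standard device
in quadratization~\cite{BCR20}.
We need a redundant form of this device, whose zeros determine the
penalty.

\paragraph*{Organization of the paper.}
Section~\ref{sect:prelim} fixes notation.
Star elimination is treated in Section~\ref{sect:star} and applied to
arbitrary facets in Section~\ref{sect:complete}.
The lower bound is proved in Section~\ref{sect:lower}, and
Section~\ref{sect:conclusion} lists what remains open.

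\section{Preliminaries} \label{sect:prelim}

\subsection{Inequalities as quadratic functions}

Let $G=(V,E)$ be a graph with at least one edge.
A vector $s\in\{\pm1\}^V$ defines the cut vector with coordinates
$(1-s_is_j)/2$, $ij\in E$.
Every linear inequality on $\CutP(G)$ can therefore be written as
$f\ge0$, where
\[
  f(s)=f_\emptyset+\sum_{ij\in E}f_{ij}s_is_j .
\]
Let $\Q(G)$ be the vector space of these functions on $\{\pm1\}^V$.
Their coefficients are uniquely determined, and they satisfy
$f(-s)=f(s)$.
We identify $f$ with the inequality $f\ge0$.
Thus $f$ is \emph{valid} if it is nonnegative, and a \emph{root} of $f$
is a point $s$ with $f(s)=0$.
Since $\CutP(G)$ is full-dimensional, a nonzero valid $f$ is
\emph{facet inducing} if and only if every member of $\Q(G)$ vanishing
on the roots of $f$ is a scalar multiple of $f$.
Linear forms are always homogeneous.

If $b$ is an integer vector whose entries have odd sum, then
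$\frac12((\sum_ib_is_i)^2-1)$ is valid.
We call these functions \emph{hypermetric}; they are the switchings of
the hypermetric inequalities of~\cite{DL97}.

\begin{lemma} \label{lemma:span}
  Let $0$ be a node of $G$ adjacent to all the other nodes, and let $f$
  be facet inducing for $\CutP(G)$.
  \begin{enumerate}[(i)]
  \item
    If $f_{ij}\ne0$ for some edge $ij$ with $i,j\ne0$, then no nonzero
    linear form vanishes on all the roots of $f$.
  \item
    If $G=\K_n$ with $n\ge3$, then such an edge exists.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (i) If a linear form $\ell$ vanishes on the roots, then so does
  $s_0\ell\in\Q(G)$, and hence $s_0\ell=\mu f$ for some $\mu$.
  The coefficient of $s_is_j$ shows that $\mu=0$, so $\ell=0$.

  (ii) Otherwise $f=f_\emptyset+s_0\sum_if_{0i}s_i$, where some $f_{0i}$
  is nonzero.
  The roots minimize $f$, so $s_0s_i$ takes the same value $\eta$ on all
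  of them.
  For a third node $j$, the function $(s_0-\eta s_i)s_j$ vanishes on the
  roots and is not a multiple of $f$, a contradiction.
\end{proof}

\subsection{Operations on inequalities}

In this notation, \emph{permutation} applies an automorphism of $G$ to
the variables, and \emph{switching} changes the signs of some variables.
Both preserve facets.
Two inequalities are \emph{equivalent} if they are related by
permutation, switching and multiplication by a positive scalar.
\emph{Collapsing} sets the variables equal within each of some disjoint
connected sets of nodes, and \emph{node splitting} is any operation
which is undone by a collapsing.
\emph{Zero-lifting} regards $f\in\Q(G)$ as a member of $\Q(G')$ for a
supergraph $G'$.

A lower bound on the size of a lifting requires some relation between
the old inequality and the new one.
We use the following.

\begin{definition}[Representation] \label{def:represent}
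  Let $f\in\Q(G)$ and $F\in\Q(G')$.
  Replace each variable of $F$ by $\pm s_i$ or $\pm u_l$, where the
  $s_i$ are the variables of $f$ and the $u_l$ are auxiliary variables
  with values $\pm1$.
  Repetitions are allowed.
  Call the result $\hat F(s,u)$.
  We say that $F$ \emph{represents} $f$ if the replacement can be chosen
  so that
  \[
    f(s)=\min_u\hat F(s,u)\qquad\text{for all $s$.}
  \]
\end{definition}

A triangular elimination of $f$ represents $f$: take the new nodes as
auxiliary variables.
So does every permutation, switching, zero-lifting or node splitting of
$f$.
The relation is transitive, so it also covers compositions of these
operations.

The next fact is standard, and we record it for comparison.

\begin{proposition} \label{prop:existence}
  Every facet inducing inequality for $\CutP(\K_n)$ is a collapsing of a
  facet inducing inequality for $\CutP(\K_{n-1,n-1})$.
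\end{proposition}

\begin{proof}
  Contracting $n-2$ disjoint edges of $\K_{n-1,n-1}$ gives $\K_n$.
  This identifies $\CutP(\K_n)$ with the face of $\CutP(\K_{n-1,n-1})$
  on which these edges are not cut.
  Every facet of a face is the intersection of that face with a facet of
  the whole polytope.
\end{proof}

\section{Star elimination} \label{sect:star}

\subsection{Definition and validity}

Consider the triangle inequality
\[
  T_{ij}=(y_i-x_i)(y_i-y_j)=1-y_iy_j+x_i(y_j-y_i),
\]
which takes only the values $0$ and $4$.
Adding a multiple of it cancels a term $y_iy_j$ with a positive
coefficient.
To save nodes, we would like to use the same new node $x_i$ for all
$j>i$.
By itself this does not preserve facets.
Take the pentagonal inequality $\frac12((y_0+\dots+y_4)^2-1)$ and add
$T_{12}+T_{13}+T_{14}$.
No root has $y_1=y_2=y_3=y_4$, so every root of the sum satisfies the
additional equation $x_1y_1=1$.

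The remedy is to split one node into two nodes $p$ and $q$.
When $p=q$ we keep the given inequality.
When $p\ne q$ we use a different inequality, whose roots are known and
leave the nodes $x_i$ free.

Throughout this section, $g\in\Q(\K_{m+1})$ has variables
$s_0,\dots,s_m$, and the indices $i,j$ range over $1,\dots,m$.
We say that $g$ satisfies the \emph{sign condition} if the coefficients
$g_{ij}$, $1\le i<j\le m$, are nonnegative and not all zero.
There is no condition on the coefficients $g_{0i}$.

\begin{definition}[Star elimination] \label{def:star}
  Let $g$ satisfy the sign condition, and put
  \[
    C=\sum_{i<j}g_{ij},\qquad d_i=\sum_{j\ne i}g_{ij},\qquad
    \gamma=\frac{C-g_\emptyset}{2}.
  \]
  Label one side of $\K_{m+1,m+1}$ by $x_1,\dots,x_{m-1},p,q$ and the
  other by $y_1,\dots,y_m,z$.
  The \emph{star elimination} of $g$ is the following member of
  $\Q(\K_{m+1,m+1})$:
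  \begin{equation} \label{eq:star}
    \begin{split}
      F={}&g_\emptyset+C+\gamma+\abs{\gamma}
         +\sum_{i<j}g_{ij}x_i(y_j-y_i) \\
       &+\frac p2\sum_i(g_{0i}-d_i)y_i+\frac q2\sum_i(g_{0i}+d_i)y_i
        -(\abs{\gamma}p+\gamma q)z .
    \end{split}
  \end{equation}
\end{definition}

\begin{example}
  For the pentagonal inequality we have $m=4$, $g_\emptyset=2$, $C=6$,
  $d_i=3$ and $\gamma=2$.
  Its star elimination is
  \[
    12+\begin{pmatrix}x_1&x_2&x_3&p&q\end{pmatrix}
    \begin{pmatrix}
      -3& 1& 1& 1& 0\\
       0&-2& 1& 1& 0\\
       0& 0&-1& 1& 0\\
      -1&-1&-1&-1&-2\\
       2& 2& 2& 2&-2
    \end{pmatrix}
    \begin{pmatrix}y_1\\y_2\\y_3\\y_4\\z\end{pmatrix}\ge0 .
  \]
\end{example}

To analyse $F$, let $\varepsilon=1$ if $\gamma\ge0$ and
$\varepsilon=-1$ otherwise, and define
\begin{align*}
  T_0&=(p-z)(p+\varepsilon q)=1+\varepsilon pq-(p+\varepsilon q)z, \\
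  g^+&=g_\emptyset+\gamma(1-pq)+\frac{p+q}{2}\sum_ig_{0i}y_i
       -\frac{p-q}{2}\sum_id_iy_i+\sum_{i<j}g_{ij}y_iy_j .
\end{align*}
Here $T_0$ is again a triangle inequality.
Expanding gives
\begin{equation} \label{eq:sum}
  F=g^++\sum_{i<j}g_{ij}T_{ij}+\abs{\gamma}T_0
\end{equation}
and
\begin{equation} \label{eq:modes}
  g^+=\begin{cases}
    g(p,y_1,\dots,y_m)              & \text{if $q=p$,} \\
    \sum_{i<j}g_{ij}(y_i-p)(y_j-p)  & \text{if $q=-p$.}
  \end{cases}
\end{equation}

\begin{proposition} \label{prop:valid}
  Let $F$ be the star elimination of $g$.
  Under the substitution $p=q=s_0$ and $y_i=s_i$, the minimum of $F$
  over $x$ and $z$ is $g(s)$, and it is attained at $x_i=s_i$, $z=s_0$.
  Moreover, $F$ is valid if and only if $g$ is valid.
\end{proposition}

\begin{proof}
  The triangle terms in (\ref{eq:sum}) are nonnegative, and they vanish
  when $x_i=y_i$ and $z=p$.
  Hence $\min_{x,z}F=g^+$.
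  Both assertions now follow from (\ref{eq:modes}), because
  $(y_i-p)(y_j-p)\ge0$.
\end{proof}

\subsection{Facets and star elimination}

Let $H(g)$ be the graph on $\{0,\dots,m\}$ whose edges are all the pairs
$0i$ and those pairs $ij$ with $g_{ij}>0$.
Since $g\in\Q(H(g))\subseteq\Q(\K_{m+1})$, if $g$ is facet inducing for
$\CutP(\K_{m+1})$ then it is so for $\CutP(H(g))$.
In Section~\ref{sect:complete} we shall have only the weaker property.

\begin{theorem} \label{theorem:star}
  Suppose that $g$ satisfies the sign condition and is facet inducing
  for $\CutP(H(g))$.
  Then its star elimination $F$ is facet inducing for
  $\CutP(\K_{m+1,m+1})$.
  Its zero-lifting is facet inducing for $\CutP(G')$ whenever $G'$
  contains this $\K_{m+1,m+1}$ as an induced subgraph.
\end{theorem}

\begin{proof}
  By Proposition~\ref{prop:valid}, $F$ is valid and nonzero.
  Put $N_i=\{j>i\mid g_{ij}>0\}$.
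  Let $y^0\in\{\pm1\}^m$ be the all-ones vector, and let $y^j$ be
  obtained from it by negating the $j$th entry.
  By (\ref{eq:sum}) and (\ref{eq:modes}), the following points are roots
  of $F$, of $g^+$, of $T_0$ and of every $T_{ij}$.
  \begin{enumerate}[(A)]
  \item
    $p=q=z=s_0$, $y_i=s_i$ and $x_i=y_i$, where $s$ is a root of $g$.
  \item
    $p=z=1$, $q=-1$, $y\in\{y^0,y^1,\dots,y^m\}$ and $x_i=y_i$.
  \end{enumerate}
  The following changes lead to further roots of $F$.
  In (B) with $y=y^0$, the vector $x$ may be chosen arbitrarily.
  In (B) with $y=y^j$, the variable $x_i$ may be negated if
  $j\notin N_i\cup\{i\}$.
  At any root with $p+\varepsilon q=0$, the variable $z$ may be negated.

  Let $\Phi\in\Q(\K_{m+1,m+1})$ vanish on all the roots of $F$.
  The coefficient of any one variable in $\Phi$ is a linear form in the
  variables of the opposite side.
  It vanishes at every root at which that variable may be negated.

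  \emph{The coefficient of $z$.}
  Write it as $\sum_{i<m}\alpha_ix_i+\alpha p+\alpha'q$.
  If $\varepsilon=1$, it vanishes for $p=1$, $q=-1$ and every $x$, so
  $\alpha_i=0$ and $\alpha'=\alpha$.
  If $\varepsilon=-1$, the roots (A) show that
  $\sum_{i<m}\alpha_is_i+(\alpha+\alpha')s_0$ vanishes on the roots of
  $g$.
  Then $\alpha_i=0$ and $\alpha'=-\alpha$ by
  Lemma~\ref{lemma:span}~(i).
  In both cases the coefficient of $z$ is $-\kappa(p+\varepsilon q)$ for
  some $\kappa\in\RR$.

  \emph{The coefficient of $x_i$.}
  By the previous step it is a linear form in $y$ alone.
  It vanishes at $y^0$ and at $y^j$ for $j\notin N_i\cup\{i\}$.
  So it involves only the $y_j$ with $j\in N_i\cup\{i\}$, and its
  coefficients sum to zero.
  It can therefore be written as $\sum_{j\in N_i}\kappa_{ij}(y_j-y_i)$.

  \emph{The remaining terms.}
  The function
  \[
    \Psi=\Phi-\sum_i\sum_{j\in N_i}\kappa_{ij}T_{ij}-\kappa T_0
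  \]
  is a linear combination of $1$, $pq$, $py_i$, $qy_i$ and the $y_iy_j$
  with $j\in N_i$.
  Its coefficient of $y_iy_j$ is $\kappa_{ij}$, and its coefficient of
  $pq$ is $-\varepsilon\kappa$.
  It vanishes at the points (A) and (B).
  Putting $p=q=s_0$ and $y_i=s_i$ in $\Psi$ gives a member of $\Q(H(g))$
  which vanishes on the roots of $g$, and so equals $\mu g$ for some
  $\mu$.
  Thus $\Psi-\mu g^+$ vanishes whenever $p=q$, and in particular it has
  no term $y_iy_j$.
  At $(p,q)=(1,-1)$ it is then an affine function of $y$ which vanishes
  at the $m+1$ affinely independent points $y^0,\dots,y^m$, so it
  vanishes identically.
  Negating all the variables gives the same at $(p,q)=(-1,1)$.
  Hence $\Psi=\mu g^+$.
  Comparing coefficients yields $\kappa_{ij}=\mu g_{ij}$ and
  $\kappa=\mu\abs{\gamma}$, so $\Phi=\mu F$ by (\ref{eq:sum}).
  This proves the first assertion.

  For the second, we check that a linear form vanishing on the roots of
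  $F$ is zero.
  It does not involve $x_i$ or $z$, since each of them may be negated at
  some root.
  By (B) it does not involve $y$ and is a multiple of $p+q$.
  By (A) it is zero.
  Now let $\Phi\in\Q(G')$ vanish on the roots of the zero-lifting.
  The variables of the additional nodes are arbitrary on these roots.
  So the coefficient of any one of them involves no other additional
  variable and vanishes on the roots of $F$, which makes it zero.
  As the subgraph is induced, $\Phi$ belongs to $\Q(\K_{m+1,m+1})$, and
  the first assertion applies.
\end{proof}

\begin{corollary} \label{cor:hypermetric}
  For $n\ge3$, every hypermetric facet inducing inequality for
  $\CutP(\K_n)$ has a switching whose star elimination is facet inducing
  for $\CutP(\K_{n,n})$.
\end{corollary}

\begin{proof}
  Switch so that every $b_i$ is nonnegative.
  The coefficients $b_ib_j$ are then nonnegative, and the sign condition
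  holds by Lemma~\ref{lemma:span}~(ii).
\end{proof}

\section{Star elimination of arbitrary facets of $\CutP(\K_n)$}
  \label{sect:complete}

Adding a large multiple of $(s_1+\dots+s_{n-1})^2$ to an inequality
makes it satisfy the sign condition, but in general destroys its roots.
We put auxiliary variables inside the square to cancel the sum.
They must be able to do so in many ways, or else the roots would satisfy
unwanted equations.

\subsection{Counters}

For a sequence $w=(w_1,\dots,w_k)$ of positive integers and
$3\le l\le k$, put
\[
  R_0(l)=w_1+\dots+w_l+2,\qquad R_1(l)=R_0(l)-2w_l,\qquad
  R_2(l)=R_1(l)-2w_{l-1}.
\]
These numbers satisfy
\begin{equation} \label{eq:recursion}
  R_0(l+1)=R_0(l)+w_{l+1},\qquad
  R_d(l+1)=R_{d-1}(l)-w_{l+1}\quad(d=1,2).
\end{equation}

\begin{definition}[Counter]
  The sequence $w$ is a \emph{counter} of \emph{length} $k\ge3$ if
  $w_1=w_2=w_3=1$ and $w_l\le w_{l+1}\le R_2(l)$ for $3\le l<k$.
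  Its \emph{range} is $R_2(k)$.
\end{definition}

\begin{example} \label{example:counters}
  The \emph{unary counter} $(1,\dots,1)$ of length $k$ has range $k-2$.

  Next consider the infinite sequence $1,1,1,1,2,2,2,4,4,4,\dots$, in
  which $w_{l+3}=2w_l$ for $l\ge2$.
  It satisfies $R_2(l)=w_{l+1}$ for all $l\ge3$.
  Indeed $R_2(3)=1$, and by (\ref{eq:recursion}) and induction,
  \[
    R_2(l+1)=R_2(l)+2w_{l-1}-w_{l+1}=2w_{l-1}=w_{l+2}.
  \]
  So its first $3L+1$ terms form a counter of range $2^L$, which we call
  the \emph{binary counter}.
\end{example}

For an integer $\sigma$ such that $\sigma+w_1+\dots+w_k$ is odd, define
\[
  h_\sigma(u)=\frac12\Bigl(\Bigl(\sigma+\sum_{l=1}^kw_lu_l\Bigr)^2-1\Bigr),
  \qquad u\in\{\pm1\}^k .
\]
This function is nonnegative.
We regard functions on the cube as multilinear polynomials, so that
$h_\sigma$ has degree exactly two.

\begin{lemma} \label{lemma:counter}
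  Let $w$ be a counter of length $k$, let $d\in\{0,1,2\}$, and let
  $\sigma$ be an integer such that $\sigma+w_1+\dots+w_k$ is odd and
  $\abs{\sigma}\le R_d(k)$.
  Then every polynomial $\phi$ of degree at most $d$ which vanishes on
  the zeros of $h_\sigma$ is a scalar multiple of $h_\sigma$.
  In particular $\phi=0$ if $d\le1$, and $h_\sigma$ has a zero.
\end{lemma}

\begin{proof}
  We use induction on $k$.
  Replacing $u$ by $-u$, we may assume $\sigma\ge0$.

  For $k=3$ we have $(R_0,R_1,R_2)=(5,3,1)$, and $\sigma$ is even.
  If $\sigma=4$, then $d=0$, and $(-1,-1,-1)$ is a zero.
  If $\sigma=2$, then $d\le1$, and the zeros are the four affinely
  independent points with at most one entry $+1$.
  If $\sigma=0$, the zeros are the points with one or two entries $+1$.
  In the coordinates $(1+u_l)/2$, the constant term of $\phi$ then
  determines its linear coefficients, and these determine its quadratic
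  coefficients.
  So the possible $\phi$ lie in the space spanned by $h_0$.

  Now take a counter of length $k+1$, write $W=w_{k+1}$, and let
  $0\le\sigma\le R_d(k+1)$.
  From (\ref{eq:recursion}) and $W\ge w_k\ge w_{k-1}$ we get
  $R_d(k+1)\le R_d(k)+W$.
  Also $W\le R_2(k)\le R_d(k)$.
  Therefore
  \[
    \abs{\sigma-W}\le R_d(k),\qquad\text{and}\qquad
    \abs{\sigma+W}\le R_{d-1}(k)\quad\text{if $d\ge1$,}
  \]
  the latter again by (\ref{eq:recursion}).
  On the halves $u_{k+1}=\pm1$ of the cube, $h_\sigma$ restricts to the
  functions $h_{\sigma\pm W}$ of the counter $(w_1,\dots,w_k)$.
  By induction, $\phi$ agrees with some $ch_\sigma$ on the half
  $u_{k+1}=-1$, where $c=0$ if $d\le1$.
  This settles the case $d=0$.
  Otherwise
  \[
    \phi-ch_\sigma=(1+u_{k+1})\chi(u_1,\dots,u_k),
  \]
  where $\chi$ has degree at most $d-1$ and vanishes on the zeros of
  $h_{\sigma+W}$.
  By induction $\chi=0$.
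\end{proof}

\subsection{The lifting}

\begin{definition}[Lifting with a counter] \label{def:lifting}
  Let $n\ge3$, let $f$ be facet inducing for $\CutP(\K_n)$ with
  variables $s_0,\dots,s_{n-1}$, and let $w$ be a counter of length $k$
  and range at least $n$.
  Choose $b_0\in\{0,1\}$ so that $b_0+n-1+\sum_lw_l$ is odd, and put
  \begin{align*}
    M&=M(f)=\max\bigl(\{0\}\cup\{-f_{ij}\mid1\le i<j\le n-1\}\bigr), \\
    h(s,u)&=\frac12\Bigl(\Bigl(b_0s_0+\sum_{i=1}^{n-1}s_i
             +\sum_{l=1}^kw_lu_l\Bigr)^2-1\Bigr), \\
    g(s,u)&=f(s)+Mh(s,u).
  \end{align*}
  Regard $g$ as a member of $\Q(\K_{m+1})$ with $m=n+k-1$, where node
  $0$ carries $s_0$ and nodes $1,\dots,m$ carry
  $u_1,\dots,u_k,s_1,\dots,s_{n-1}$ in this order.
  The \emph{$w$-lifting} of $f$ is the star elimination of $g$.
\end{definition}

The next lemma shows in particular that this star elimination is
defined.

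\begin{lemma} \label{lemma:shift}
  The function $g$ satisfies the sign condition and is facet inducing
  for $\CutP(H(g))$.
  Moreover $f(s)=\min_ug(s,u)$ for all $s$.
\end{lemma}

\begin{proof}
  The coefficients of $g$ away from node $0$ are $f_{ij}+M$, $Mw_l$ and
  $Mw_lw_{l'}$, all nonnegative.
  They are not all zero: this is clear if $M>0$, and follows from
  Lemma~\ref{lemma:span}~(ii) if $M=0$.
  For fixed $s$ we have $h(s,\cdot)=h_\sigma$ with
  $\abs{\sigma}\le n\le R_2(k)$.
  By Lemma~\ref{lemma:counter}, $\min_uh(s,u)=0$.
  So $\min_ug=f$, and $g$ is valid.

  Let $\phi\in\Q(H(g))$ vanish on the roots of $g$.
  If $M=0$, then $u$ is arbitrary on the roots, and the only term of
  $\phi$ which can contain $u_l$ is $s_0u_l$.
  Its coefficient must be zero.
  Thus $\phi\in\Q(\K_n)$, and $\phi$ is a multiple of $f=g$.

  Suppose $M>0$.
  The roots of $g$ are the points with $f(s)=0$ and $h(s,u)=0$.
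  Let $c$ be the coefficient of $u_1u_2$ in $\phi$; the corresponding
  coefficient in $h$ is $1$.
  For each root $s$ of $f$, Lemma~\ref{lemma:counter} shows that
  $\phi(s,\cdot)$ is a multiple of $h(s,\cdot)$, and the multiplier must
  be $c$.
  Hence $\phi-ch$ vanishes at $(s,u)$ for every root $s$ of $f$ and
  \emph{every} $u$.
  It follows that $\phi-ch$ has no term $u_lu_{l'}$.
  Its coefficient of $u_l$ is a linear form in $s$ vanishing on the
  roots of $f$, and is zero by Lemma~\ref{lemma:span}.
  What remains lies in $\Q(\K_n)$ and vanishes on the roots of $f$.
  Therefore $\phi=\mu f+ch$ for some $\mu$.

  Finally choose $1\le i<j\le n-1$ with $f_{ij}=-M$.
  The coefficient of $s_is_j$ in $g$ is zero, so the nodes carrying
  $s_i$ and $s_j$ are not adjacent in $H(g)$.
  Thus the coefficient $-\mu M+c$ of $s_is_j$ in $\phi$ is zero, and
  $\phi=\mu g$.
\end{proof}

\begin{theorem} \label{theorem:main}
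  Let $n\ge3$, let $f$ be facet inducing for $\CutP(\K_n)$, and let $w$
  be a counter of length $k$ and range at least $n$.
  Put $r=n+k$.
  Then the $w$-lifting $F$ of $f$ represents $f$ and is facet inducing
  for $\CutP(\K_{r,r})$.
  It remains facet inducing for every graph containing this $\K_{r,r}$
  as an induced subgraph.
  In particular:
  \begin{enumerate}[(i)]
  \item
    The binary counter with $L=\lceil\log_2n\rceil$ gives
    $r=n+3\lceil\log_2n\rceil+1$.
  \item
    The unary counter of length $n+2$ gives $r=2n+2$.
    In this case $f$ is a collapsing of a switching of $F$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  The assertions about facets follow from Lemma~\ref{lemma:shift} and
  Theorem~\ref{theorem:star}.
  By Proposition~\ref{prop:valid} and Lemma~\ref{lemma:shift}, $F$
  represents $g$ and $g$ represents $f$.
  The values of $r$ come from Example~\ref{example:counters}.

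  In (ii) we have $b_0=0$.
  Substituting $u_i=-s_i$ for $1\le i\le n-1$ and
  $u_n=u_{n+1}=-u_{n+2}=s_0$ makes $h$ vanish, and so turns $g$ into
  $f$.
  Combine this with the substitution $x_i=y_i$, $p=q=z$ of
  Proposition~\ref{prop:valid}, and absorb the minus signs in a
  switching.
  Each class of identified nodes meets both sides of $\K_{r,r}$ and is
  therefore connected.
\end{proof}

For the counters in (i) and (ii), Definitions~\ref{def:star} and
\ref{def:lifting} give $F$ in $O(n^2)$ arithmetic operations and
comparisons.
Both counters have $\sum_lw_l=O(n)$.
So if the coefficients of $f$, including the constant term, are integers
of absolute value at most $A$, then those of $2F$ are integers of
absolute value $O(n^2A)$.

\subsection{Equivalence of the lifted inequalities}

Avis, Imai and Ito~\cite{AII08} determined when two triangular
eliminations from $\K_n$ to a complete bipartite graph are equivalent.
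We show that our lifting does not merge equivalence classes, provided
that $M>0$.
By Lemma~\ref{lemma:span}~(ii), every facet has a switching with $M>0$,
obtained by negating at most one variable.

\begin{theorem} \label{theorem:equivalence}
  Let $n\ge3$, and let $f$ and $f'$ be facet inducing for $\CutP(\K_n)$
  with $M(f)>0$ and $M(f')>0$.
  Let $F$ and $F'$ be their liftings as in
  Theorem~\ref{theorem:main}~(i).
  If $F$ and $F'$ are equivalent, then so are $f$ and $f'$.
\end{theorem}

\begin{proof}
  The lifting commutes with multiplication by a positive scalar.
  So we may assume that a permutation and a switching take $F$ to $F'$.
  Let $g$ and $g'$ be the functions of Definition~\ref{def:lifting}, and
  note that $k\ge7$.
  We examine the coefficient matrix of $F$, with rows $x_i,p,q$ and
  columns $y_j,z$; the same observations hold for $F'$.
  For $j\le k$ we have $0\le g_{0j}<d_j$, and column $y_j$ has exactly
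  $j+2$ nonzero entries, namely
  \[
    g_{1j},\ \dots,\ g_{j-1,j},\qquad -\sum_{l>j}g_{jl},\qquad
    \frac{g_{0j}-d_j}{2},\qquad\frac{g_{0j}+d_j}{2}.
  \]
  Their absolute values sum to $2d_j$.

  Call a row or column \emph{balanced} if the absolute value of one of
  its entries equals the sum of the absolute values of the others.
  Every row except possibly $p$ and $q$ is balanced.
  The three columns $y_2,y_3,y_4$ are not, since each entry of such a
  column $y_j$ has absolute value less than $d_j$.
  Hence the permutation does not exchange rows with columns.

  Column $z$ has at most two nonzero entries, columns $y_1,\dots,y_4$
  have $3,\dots,6$, and every other column has at least seven.
  So the permutation fixes $z,y_1,\dots,y_4$.
  The nonzero entries of column $y_1$ are in rows $x_1,p,q$.
  Each of the rows $p,q$ has equal entries in columns $y_1$ and $y_2$,
  whereas row $x_1$ has entries $-d_1$ and $M<d_1$ there.
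  So the pair $\{p,q\}$ is preserved.
  Its two entries in column $y_1$ have opposite signs in both matrices,
  so the switching negates both of $p,q$ or neither.

  We may therefore put $p=q$ and minimize over $x$ and $z$.
  By Proposition~\ref{prop:valid}, $g$ is taken to $g'$ by a switching
  and a permutation which fixes nodes $0,\dots,4$.
  The nodes carrying $s_1,\dots,s_{n-1}$ are exactly the nodes $j>4$
  with $\abs{g_{1j}}=\abs{g_{12}}$, because $w_l\ge2$ for $l>4$.
  So they are permuted among themselves, and so are the nodes of the
  counter.
  Minimizing over $u$ shows that $f$ and $f'$ are equivalent.
\end{proof}

\section{A lower bound on the number of nodes} \label{sect:lower}

For $n\ge5$, let $b=(b_0,\dots,b_{n-1})=(n-4,1,\dots,1)$ and
\[
  f^*(s)=\frac12\bigl(B(s)^2-1\bigr),\qquad B(s)=\sum_{i=0}^{n-1}b_is_i .
\]
This hypermetric inequality is known to be facet inducing for
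$\CutP(\K_n)$ (Theorem~28.2.4 of~\cite{DL97}).
The fact also follows by putting $s_0=1$ and applying
Lemma~\ref{lemma:counter} to the unary counter of length $n-1$ with
$\sigma=n-4$.
A \emph{node cover} of a graph is a set of nodes meeting every edge.

\begin{theorem} \label{theorem:lower}
  Let $n\ge5$.
  If $F\in\Q(G')$ represents $f^*$, then every node cover of $G'$ has at
  least $n-1$ nodes.
  In particular, if $G'=\K_{r,t}$, then $\min\{r,t\}\ge n-1$.
\end{theorem}

Note that $F$ is not assumed to be facet inducing, and that the number
of auxiliary variables is unrestricted.

\begin{proof}
  Let $Y$ be a node cover, and let $\hat F(s,u)$ be as in
  Definition~\ref{def:represent}.
  Let $Z$ be the set of variables $s_i$ and $u_l$ which are substituted,
  with either sign, at nodes of $Y$.
  Put $J=\{i\mid s_i\notin Z\}$, and let $a$ be the number of auxiliary
  variables in $Z$.
  Then
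  \[
    \abs{Y}\ge\abs{Z}=n-\abs{J}+a ,
  \]
  so it suffices to prove $\abs{J}\le a+1$.
  We may assume $J\ne\emptyset$.

  Since $Y$ meets every edge, we can write
  \[
    \hat F=\sum_{i\in J}s_i\lambda_i+\rho,
  \]
  where each $\lambda_i$ is a linear form in the variables of $Z$, and
  $\rho$ involves no $s_i$ with $i\in J$.
  Fix $s_i=1$ for $i\notin J$.
  For each choice of $(s_i)_{i\in J}$, choose $u$ with
  $\hat F(s,u)=f^*(s)$, and define $v(s)\in\RR^J$ by
  \[
    v_i(s)=b_iB(s)-\lambda_i(s,u).
  \]
  The vector $v(s)$ is the image, under an affine map independent of
  these choices, of $B(s)$ and the values of the $a$ auxiliary variables
  in $Z$.
  So all the vectors $v(s)$ lie in an affine subspace of dimension at
  most $a+1$.

  For $i\in J$, let $s'$ be obtained from $s$ by negating $s_i$.
  Keeping the same $u$, we get
  \[
    f^*(s)-2b_is_iB(s)+2b_i^2=f^*(s')\le\hat F(s',u)
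    =f^*(s)-2s_i\lambda_i(s,u).
  \]
  Thus $s_iv_i(s)\ge b_i^2>0$ for all $i\in J$, and the vectors $v(s)$
  meet every open orthant of $\RR^J$.
  A nonzero linear form on $\RR^J$ is positive on some open orthant and
  negative on the opposite one.
  So these vectors do not lie in an affine hyperplane, and
  $\abs{J}\le a+1$.
\end{proof}

Proposition~\ref{prop:existence} shows that the bound $n-1$ cannot be
raised.

\section{Concluding remarks} \label{sect:conclusion}

For $n\ge5$, a lifting from $\K_n$ whose output represents its input
needs $n-1$ nodes on each side in the worst case, and
$n+3\lceil\log_2n\rceil+1$ nodes suffice for an explicit one which
preserves all facets.
The logarithmic term matters for small $n$: when $n\le9$, for instance,
triangular elimination uses fewer nodes than
Theorem~\ref{theorem:main}~(i).

We do not know whether this term can be removed.
Can every facet of $\CutP(\K_n)$ be lifted in polynomial time to a facet
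with $n+O(1)$ nodes on each side, or even with $n-1$?
A second question is whether the bound $2n+2$ of
Theorem~\ref{theorem:main}~(ii) can be lowered to $n+o(n)$ by an
explicit operation, when the original inequality must be recovered by
switching and collapsing alone.

\end{document}
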